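\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\Gamma}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Err}{\mathscr{E}}
\newcommand{\Mem}{\mathscr{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\Xd}{X^{\rm det}}
\newcommand{\Xr}{X^{\rm ran}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{The optimal error of almost Parseval\\ nonlinear invariant dictionaries for images}
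\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation of images by nonlinear synthesis maps that commute with lattice translations and 90 degree rotations and preserve inner products up to a relative error $\eps$. We show that such a map is linear up to a remainder of relative Gaussian width $O(\sqrt\eps)$, whatever the size of the images. For $\sigma$-subgaussian images, nonlinearity therefore lowers the optimal mean square error per pixel by at most $C\sqrt\eps\,\sigma^2$, and this order is attained. For stationary random images with uniformly integrable periodogram we identify the optimal error per pixel, in the limit of large images and then small $\eps$. It is the error of the best linear dictionary for the image minus its conditional expectation on the Pinsker $\sigma$-algebra. In this regime, nonlinearity recovers the zero entropy part of an image and nothing else.
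\end{abstract}

\section{Introduction}

This paper asks how much the least squares approximation of images improves when an invariant dictionary is allowed to be nonlinear. Barbieri, Cabrelli, Hern\'andez and Molter \cite{BCHM}, building on \cite{ACHM,BCHM2}, looked for the $\kappa$ generators whose lattice translates and 90 degree rotates approximate a dataset best and form a Parseval frame. In the language of neural networks, their synthesis operator is a linear equivariant decoder with $\kappa$ channels. In those works, and in the later refinement \cite{BCHM3}, it competes only with other linear models. Here it competes with all continuous decoders that have the same channels and symmetries and satisfy Parseval's identity up to a relative error $\eps$. These include all equivariant bi-Lipschitz decoders that fix the origin and have constants close to one.

The answer is governed by entropy. Consider a stationary random image of finite variance, and remove its zero entropy part, that is, its conditional expectation on the Pinsker $\sigma$-algebra. As $\eps\to0$, no such decoder has a smaller error per pixel than the best linear dictionary has on what remains. If the periodogram is uniformly integrable, this bound is attained in the limit of large images, with the lattice spacing fixed (Theorem \ref{th:main}). In particular, the linear solution is asymptotically optimal for every centered image of finite variance that is a stationary function of independent noise. On the other hand, there are textures with the covariance of white noise that a single nonlinear generator represents with vanishing error. For $\sigma$-subgaussian images we also find the sharp order of the possible gain per pixel, which is $\sqrt\eps\,\sigma^2$ (Theorem \ref{th:sub}).

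That linear autoencoders cannot improve on principal components is classical \cite{BH}. For Lipschitz encoders and decoders, Cohen, DeVore,   Petrova and Wojtaszczyk \cite{CDPW} compare worst case errors with entropy numbers. Their estimates lose constant factors in the error and in the number of parameters, so they do not compare a linear and a nonlinear model of the same size. Nor does our question reduce to uniform approximation by linear maps. Almost isometries have been studied since John \cite{John} (see the survey \cite{Vai}), and Matou\v{s}kov\'a \cite{Mat} showed that in high dimension they can be uniformly far from every isometry. Kalton \cite{Kal} proved that, for bi-Lipschitz maps between spaces of equal dimension, the loss is exactly logarithmic in the dimension. Our main tool, Theorem \ref{th:lin}, shows that there is no such loss when the remainder is measured by its Gaussian width.

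Section \ref{sec:problem} fixes the group and states the problem. Section \ref{sec:tools} shows that an almost Parseval map is approximately a linear map plus a small codebook, and gives a construction in the opposite direction. Section \ref{sec:solution} solves the approximation problem. Section \ref{sec:ex} contains examples, which show that the rate is sharp and that a spectral hypothesis is needed.

Several ingredients are borrowed. The proof of Theorem \ref{th:lin} combines the duality familiar from twisted sums of Hilbert spaces \cite{KP,Kal} with the Gaussian projection used in the theory of $K$-convexity \cite{Pis}. The converse uses a slow spiral, as in \cite{John,Mat}, which we run along the hierarchical decomposition of Tadmor, Nezzar and Vese \cite{TNV}, and a random map in the spirit of \cite{JL}. Lemma \ref{lem:pin} is a form of a known mixing property of systems with completely positive entropy \cite{RW}; we prove it by revealing a sparse random set of pixels, as in \cite{Mon}.

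\section{The nonlinear approximation problem}\label{sec:problem}

\subsection{Group invariance}

Let $p\ge1$ and $q\ge3$ be odd, and let $d=pq$. An image is a real function on $\Z_d\times\Z_d$, which we identify with the square $I_d\subset\Z^2$ of side $d$ centered at the origin. Images form a Euclidean space $\HH$ of dimension $d^2$. Let $\Lambda=q\Z_d\times q\Z_d$, and let $\G$ be the group of order $4p^2$ generated by the translations in $\Lambda$ and the rotation $r(n_1,n_2)=(-n_2,n_1)$. It acts on images by $\gamma f=f\circ\gamma^{-1}$.

As in \cite{BCHM}, the number of generators satisfies $1\le\kappa<q^2/4$. The space of coefficients is the real space $\W=\ell_2(\G)^\kappa$, on which $\G$ acts by left translation. Its closed unit ball is denoted by $B$. A map is \emph{equivariant} if it commutes with $\G$. Let $\mathcal S_\kappa$ be the family of subspaces of $\HH$ spanned by the orbits of $\kappa$ images. These are exactly the ranges of the equivariant linear maps $\W\to\HH$. Throughout, $C$ denotes an absolute constant that may change from line to line.

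\begin{lem}\label{lem:free}
Let $\nu=(q^2+3)/4$.
\begin{itemize}
\item[i)] The group $\G$ has $\nu$ orbits on the pixels, and all of them except $\Lambda$ are free. There is an equivariant linear isometry $f\mapsto(f_1,\dots,f_\nu)$ of $\HH$ into $\ell_2(\G)^\nu$.
\item[ii)] Every $S\in\mathcal S_\kappa$ is contained in the range of an equivariant linear isometry $L:\W\to\HH$.
\end{itemize}
\end{lem}

\pf Since $q$ is odd, the rotations act freely on $\Z_q\times\Z_q\setminus\{0\}$. This describes the orbits. Choose a pixel $n_i$ in the $i$-th orbit, with stabilizer $\G_i$, and put $f_i(\gamma)=|\G_i|^{-1/2}f(\gamma n_i)$.

For ii), write $\W=\W_1\oplus\W_2$ with $\W_1$ isomorphic to $S$. As $\kappa\le\nu-1$, the space $\HH$ contains a copy of $\W$. Comparing multiplicities of irreducible representations, we find a copy of $\W_2$ in $S^\perp$. The polar decomposition of the resulting injection $\W\to\HH$ provides $L$. \eop

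We use the Fourier transform $\wh f(k)=\sum_nf(n)e^{-2\pi i n\cdot k/d}$, so that $\|\wh f\|=d\|f\|$. Let $T(\lambda)$ denote the action of $\lambda\in\Lambda$. For each orbit $\omega$ of $r$ in $\Z_p\times\Z_p$, put
$$
Q_\omega=\frac1{p^2}\sum_{\lambda\in\Lambda}\sum_{k\in\omega}e^{2\pi i k\cdot\lambda/d}\,T(\lambda).
$$
These are central elements of the real group algebra. In every orthogonal representation of $\G$ they are mutually orthogonal projections with sum the identity, and they commute with all equivariant linear maps. On $\HH$, the projection $Q_\omega$ keeps the at most $4q^2$ frequencies that lie in $\omega$ modulo $p$. Hence
\begin{equation}\label{eq:Q}
\|Q_\omega f\|^2\le\frac4{p^2}\max_k|\wh f(k)|^2 .
\end{equation}

\subsection{Best approximation}

\begin{defi}\label{def:D}
Let $0<\eps\le\frac14$. An \emph{$\eps$-Parseval dictionary} with $\kappa$ generators is a continuous equivariant map $D:\W\to\HH$, not necessarily linear, such that
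\begin{equation}\label{eq:AP}
|\langle Dc,Dc'\rangle-\langle c,c'\rangle|\le\eps\,(\|c\|^2+\|c'\|^2),\qquad c,c'\in\W.
\end{equation}
\end{defi}

By polarization, a map with $D0=0$ and
\begin{equation}\label{eq:bilip}
(1-\eps)\|c-c'\|^2\le\|Dc-Dc'\|^2\le(1+\eps)\|c-c'\|^2
\end{equation}
satisfies (\ref{eq:AP}) with $3\eps/2$ in place of $\eps$. Condition (\ref{eq:AP}) gives $\frac12\|c\|^2\le\|Dc\|^2\le\frac32\|c\|^2$. So every $f\in\HH$ has a nearest point $Dc$ in $D(\W)$, and since $\|Dc\|\le2\|f\|$, this point satisfies
\begin{equation}\label{eq:near}
\|c\|\le3\|f\|.
\end{equation}

The data are described by a random image $X$ with $\|X\|_{L^2}^2=\E\|X\|^2<\infty$. A finite dataset corresponds to the uniform distribution on its elements. The optimal linear and nonlinear errors are
$$
\Err_\kappa(X)=\inf_{S\in\mathcal S_\kappa}\E\dist(X,S)^2,\qquad
\Err^\eps_\kappa(X)=\inf_{D}\E\dist(X,D(\W))^2,
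$$
where $D$ runs over the $\eps$-Parseval dictionaries. Lemma \ref{lem:free} gives $\Err^\eps_\kappa\le\Err_\kappa$. The first quantity is the one studied in \cite{BCHM} by singular value decompositions, here with real generators. We will not need a formula for it. Our problem is to determine the second.

We will do so by comparing it with the error of a linear dictionary that is also allowed to store a list of images. For $h>0$, let
$$
\Mem_\kappa(X,h)=\inf\big\{\E\dist(X,S+\CC)^2\ :\ S\in\mathcal S_\kappa,\ \CC\subset\HH,\ 1\le|\CC|\le e^h\big\}.
$$
We call $\CC$ a \emph{codebook}. The square root of each of the three errors is at most $\|X\|_{L^2}$, and is a 1-Lipschitz function of $X\in L^2$. It is also positively homogeneous in $X$, because Definition \ref{def:D} is preserved when $D$ is replaced by $c\mapsto tD(c/t)$.

\section{Gaussian analysis of nonlinearity}\label{sec:tools}

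\subsection{A dimension free linearization}

In this subsection $\W$ and $\HH$ may be any finite dimensional orthogonal representations of any finite group. We write $N=\dim\HH$, and $G$ for a standard Gaussian vector in $\HH$.

\begin{lem}\label{lem:add}
Let $D$ satisfy (\ref{eq:AP}). If $\sum_i\alpha_ic_i=0$ is a finite linear relation in $\W$, then
$$
\Big\|\sum_i\alpha_iDc_i\Big\|^2\le2\eps\Big(\sum_i|\alpha_i|\Big)\Big(\sum_i|\alpha_i|\,\|c_i\|^2\Big).
$$
\end{lem}

\pf The left hand side equals $\sum_{i,j}\alpha_i\alpha_j(\langle Dc_i,Dc_j\rangle-\langle c_i,c_j\rangle)$. \eop

\begin{theo}\label{th:lin}
For every $\eps$-Parseval dictionary $D$ there is an equivariant linear map $L:\W\to\HH$ such that
\begin{equation}\label{eq:width}
\E\sup_{c\in B}|\langle G,Dc-Lc\rangle|\le20\sqrt{\eps N}.
\end{equation}
\end{theo}

\pf We construct an approximate adjoint of $D$, and linearize that instead of $D$. Put $\eta=\sqrt{2\eps}$ and consider the seminorm on $\HH\oplus\W$
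$$
\Delta(x,v)=\sup_{c\in B}|\langle x,Dc\rangle-\langle v,c\rangle|.
$$
Since $\Delta(0,v)=\|v\|$, we have
\begin{equation}\label{eq:uniq}
\|v-v'\|\le\Delta(x,v)+\Delta(x,v').
\end{equation}

We claim that for each $x$ there is $v$ with $\Delta(x,v)\le\eta\|x\|$. For $w\in\W$ define
$$
\mathfrak p(w)=\inf\Big\{\sum_i\alpha_i\langle x,Dc_i\rangle+\eta\|x\|\sum_i|\alpha_i|\ :\ w=\sum_i\alpha_ic_i,\ c_i\in B\Big\}.
$$
This function is subadditive and positively homogeneous. Lemma \ref{lem:add} gives $\mathfrak p(0)=0$, so $\mathfrak p$ is finite. By the Hahn--Banach theorem there is $v$ with $\langle v,\cdot\rangle\le\mathfrak p$. For $c\in B$ we get $\pm\langle v,c\rangle\le\pm\langle x,Dc\rangle+\eta\|x\|$, which is the claim.

Taking the first suitable element of a fixed dense sequence in $\W$, and $\Phi(0)=0$, we obtain a Borel map $\Phi:\HH\to\W$ with
$$
\Delta(x,\Phi(x))\le2\eta\|x\|.
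$$
By (\ref{eq:uniq}) with $v'=0$, it grows at most linearly.

Let $G'$ be an independent copy of $G$, let $Z=\frac12G+\frac{\sqrt3}2G'$, and let $\E'$ denote expectation in $G'$. Jensen's inequality and homogeneity give
$$
\Delta\big(\tfrac12G,\E'\Phi(Z)\big)\le2\eta\,\E'\|Z\|,\qquad
\Delta\big(\tfrac12G,\tfrac12\Phi(G)\big)\le\eta\|G\|.
$$
So, by (\ref{eq:uniq}),
\begin{equation}\label{eq:OU}
\big\|\E'\Phi(Z)-\tfrac12\Phi(G)\big\|_{L^2}\le3\eta\sqrt N.
\end{equation}
Let $\Phi=\sum_{k\ge0}\Phi_k$ be the orthogonal expansion of $\Phi$ into Hermite polynomials of degree $k$. By Mehler's formula, $\E'\Phi(Z)=\sum_k2^{-k}\Phi_k(G)$. Since $|2^{-k}-\frac12|\ge\frac14$ for $k\ne1$, inequality (\ref{eq:OU}) implies
$$
\|\Phi(G)-\Phi_1(G)\|_{L^2}\le12\eta\sqrt N.
$$
The map $\Phi_1$ is linear. Let $L_0$ be its adjoint. Then
$$
\sup_{c\in B}|\langle G,Dc-L_0c\rangle|=\Delta(G,\Phi_1(G))\le2\eta\|G\|+\|\Phi(G)-\Phi_1(G)\|,
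$$
and the expectation of this is at most $14\eta\sqrt N\le20\sqrt{\eps N}$.

Finally, $D$ is equivariant, while $B$ and the law of $G$ are invariant. So each $\gamma^{-1}L_0\gamma$ satisfies (\ref{eq:width}). By convexity so does their average $L$, which is equivariant. \eop

Sudakov's inequality \cite[Section 7.4]{Ver} states that if a bounded set $T\subset\HH$ contains $m$ points at mutual distances at least $\rho$, then $\rho\sqrt{\log m}\le C\,\E\sup_{v\in T}\langle G,v\rangle$. Applying it to a maximal separated subset of $(D-L)(B)$, we obtain the following.

\begin{cor}\label{cor:code}
Let $D$ and $L$ be as in Theorem \ref{th:lin}. For each $h>0$ there is a codebook with $|\CC|\le e^h$ such that
$$
\dist(Dc-Lc,\CC)\le C\sqrt{\eps N/h},\qquad c\in B.
$$
\end{cor}

\subsection{Adding a codebook to a linear dictionary}

We return to images, and show that a small codebook with spread out spectrum can be added to a linear dictionary. The first lemma copies the codebook into $\W$, almost orthogonally to the coefficients that are already in use. The second rotates this copy onto the original.

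\begin{lem}\label{lem:JL}
Let $\mathcal A$ be a set of at most $m$ images $f$, each with $\|f\|\le1$ and $\|Q_\omega f\|^2\le\beta$ for all $\omega$. Let $Y$ be a random element of $B$, let $\delta>0$, and suppose that
$$
\alpha=2m^2\exp\Big(-\frac{\delta^2}{2\nu^2\beta}\Big)<\frac12 .
$$
Then there is an equivariant linear map $J:\HH\to\W$ such that
$$
\max_{f,f'\in\mathcal A}|\langle Jf,Jf'\rangle-\langle f,f'\rangle|\le\delta,\qquad
\mathbb P\Big(\max_{f\in\mathcal A}|\langle Y,Jf\rangle|>\delta\Big)\le2\alpha .
$$
\end{lem}

\pf Take independent random signs $\xi_{\omega i}$. With the notation of Lemma \ref{lem:free}, put
\begin{equation}\label{eq:J}
Jf=\sum_\omega\sum_{i=1}^\nu\xi_{\omega i}\,Q_\omega f_i,
\end{equation}
regarded as an element of the first summand of $\W$. For $f,f'\in\mathcal A$,
$$
\langle Jf,Jf'\rangle-\langle f,f'\rangle=\sum_\omega\ \sum_{i\ne j}\xi_{\omega i}\xi_{\omega j}\langle Q_\omega f_i,Q_\omega f'_j\rangle .
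$$
The inner sums are independent, centered, and bounded by $\nu\|Q_\omega f\|\|Q_\omega f'\|$. The squares of these bounds add up to at most $\nu^2\beta$. By Hoeffding's inequality and a union bound, the first conclusion fails with probability at most $\alpha$.

For fixed $y\in B$, the variable $\langle y,Jf\rangle$ is a sum of independent signs whose squared coefficients add up to at most $\sum_\omega\|Q_\omega y\|^2\|Q_\omega f\|^2\le\beta$. So $\max_f|\langle y,Jf\rangle|>\delta$ with probability at most $\alpha$. By Fubini's theorem and Markov's inequality, the second conclusion fails for at most half of the choices of signs. Some choice therefore satisfies both. \eop

\begin{lem}\label{lem:spiral}
Let $0<\eps\le\frac14$, $M=\lceil7/\sqrt\eps\,\rceil$ and $\delta=4^{-M}\eps/2$. Let $L:\W\to\HH$ be an equivariant linear isometry, and let $A=-A$ be a $\G$-invariant convex polytope in the unit ball of $L(\W)^\perp$. Let $J:\HH\to\W$ be linear and equivariant, with
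\begin{equation}\label{eq:RIP}
|\langle Ja,Ja'\rangle-\langle a,a'\rangle|\le\delta,\qquad a,a'\in A.
\end{equation}
Write $|c|_*=\max_{a\in A}\langle c,Ja\rangle$. Then there is an $\eps$-Parseval dictionary $D$ such that
$$
\|D(c+Ja)-Lc-a\|\le10\sqrt\eps
$$
for all $a\in A$ and all $c\in B$ with $|c|_*\le\delta$.
\end{lem}

\pf Put $t_k=2^{k-1}$ and $\theta_k=\frac\pi{2M}(M+1-k)$. Given $c\in B$, start from $w_0=c$. For $k=1,\dots,M$, let $u_k$ be the point of $t_kJ(A)$ nearest to $w_{k-1}$, let $w_k=w_{k-1}-u_k$, and let $a_k$ be the element of least norm of $\{a\in t_kA:Ja=u_k\}$. Set $u_{M+1}=w_M$, so that $c=u_1+\dots+u_{M+1}$. Define
\begin{equation}\label{eq:F}
Fc=\sum_{k=1}^{M+1}\cos\theta_k\,Lu_k+\sum_{k=1}^M\sin\theta_k\,a_k .
\end{equation}
All the choices are unique, so $F$ is equivariant. It is continuous, because the fibers of a linear map restricted to a polytope vary continuously in the Hausdorff distance \cite{Hof}.

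\smallskip
\emph{The map $F$ almost preserves inner products.} The variational inequality for the nearest point of a convex set gives
$$
e_k:=\langle w_k,u_k\rangle=t_k|w_k|_*\ge0,\qquad 1\le k\le M.
$$
Expanding $\|w_{k-1}\|^2=\|w_k+u_k\|^2$ and summing over $k$, we get
\begin{equation}\label{eq:energy}
\sum_{k=1}^M\big(\|u_k\|^2+2e_k\big)=\|c\|^2-\|w_M\|^2\le1 .
\end{equation}
Put $w_{M+1}=0$ and $e_{M+1}=0$, and use primes for the objects attached to a second point $c'\in B$. If $k<l\le M+1$, then $u_k\in t_kJ(A)$ and $u'_l=w'_{l-1}-w'_l$, so
\begin{equation}\label{eq:orth}
|\langle u_k,u'_l\rangle|\le t_k\big(|w'_{l-1}|_*+|w'_l|_*\big)=2^{k-l}(2e'_{l-1}+e'_l).
\end{equation}
Since $A\perp L(\W)$ and $\sin\theta_{M+1}=0$,
\begin{align*}
\langle Fc,Fc'\rangle-\langle c,c'\rangle={}&\sum_{k,l=1}^{M+1}\big(\cos(\theta_k-\theta_l)-1\big)\langle u_k,u'_l\rangle\\
&+\sum_{k,l=1}^{M}\sin\theta_k\sin\theta_l\big(\langle a_k,a'_l\rangle-\langle u_k,u'_l\rangle\big).
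\end{align*}
By (\ref{eq:RIP}), the second sum has modulus at most $4^M\delta=\eps/2$. In the first, use $1-\cos s\le s^2/2$, then (\ref{eq:orth}), (\ref{eq:energy}) and $\sum_{j\ge1}j^22^{-j}=6$. The terms with $k<l$ contribute at most $\frac12(\frac\pi{2M})^2\cdot6\cdot\frac32$, and so do those with $k>l$. The total is $9(\frac\pi{2M})^2\le\eps/2$. Thus
\begin{equation}\label{eq:FAP}
|\langle Fc,Fc'\rangle-\langle c,c'\rangle|\le\eps,\qquad c,c'\in B.
\end{equation}
Hence $Dv=\|v\|F(v/\|v\|)$, with $D0=0$, is an $\eps$-Parseval dictionary.

\smallskip
\emph{The value of $D$ at $c+Ja$.} We have $\|Ja\|\le2$ and $\|c+Ja\|\le3$. As in Lemma \ref{lem:add}, inequality (\ref{eq:FAP}) gives $\|\sum\alpha_iFc_i\|\le\sqrt\eps\sum|\alpha_i|$ for every linear relation among points of $B$. Therefore
$$
\|D(c+Ja)-Fc-2F(Ja/2)\|\le6\sqrt\eps .
$$
For the point $Ja/2$, the construction gives $u_1=Ja/2$ and $w_1=0$, so $F(Ja/2)=a_1$. The vector $2a_1-a$ lies in $3A$ and in the kernel of $J$. By (\ref{eq:RIP}), its norm is at most $3\sqrt\delta\le\sqrt\eps$.

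For the point $c$, put $v=u_1+\dots+u_M\in2^MJ(A)$. By (\ref{eq:energy}) and $|c|_*\le\delta$,
$$
\sum_{k=1}^M\|u_k\|^2\le\|c\|^2-\|c-v\|^2\le2\langle c,v\rangle\le2^{M+1}\delta .
$$
So $\sum_{k\le M}\|u_k\|\le(M2^{-M}\eps)^{1/2}\le\sqrt\eps$. Also $\|a_k\|\le\|u_k\|+t_k\sqrt\delta$ by (\ref{eq:RIP}). It follows that
$$
\|Fc-Lc\|\le\sum_{k=1}^M(\|u_k\|+\|a_k\|)\le3\sqrt\eps .
$$
Adding the three estimates ends the proof. \eop

\section{Solution to the approximation problem}\label{sec:solution}

We first treat subgaussian data, for which nonlinearity brings almost nothing. Then we compare $\Err^\eps_\kappa$ with $\Mem_\kappa$ for bounded data. Finally we evaluate $\Mem_\kappa$ for stationary images.

A random image is \emph{$\sigma$-subgaussian} if $\E e^{\langle X,v\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v\in\HH$. A centered Gaussian image with covariance at most $\sigma^2I$ is an example. For such $X$ and every bounded $T\subset\HH$, Talagrand's comparison theorem with its tail bound \cite[Sections 8.5 and 8.6]{Ver} gives
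\begin{equation}\label{eq:Tal}
\Big\|\sup_{v\in T}|\langle X,v\rangle|\Big\|_{L^2}\le C\sigma\,\E\sup_{v\in T}|\langle G,v\rangle| .
\end{equation}

\begin{theo}\label{th:sub}
If $X$ is $\sigma$-subgaussian and $0<\eps\le\frac14$, then
$$
\Err_\kappa(X)-C\sqrt\eps\,\sigma^2d^2\le\Err^\eps_\kappa(X)\le\Err_\kappa(X).
$$
\end{theo}

\pf By scaling we may assume $\sigma d=1$. Then $\E\|X\|^4\le d^2\sum_n\E X(n)^4\le C$. Given $D$, take $L$ from Theorem \ref{th:lin}, and let $P$ be the orthogonal projection onto $L(\W)^\perp$. The image $PX$ is $\sigma$-subgaussian and $PL=0$. So (\ref{eq:width}) and (\ref{eq:Tal}) show that
$$
V=\sup_{c\in B}|\langle PX,Dc\rangle|\qquad\text{satisfies}\qquad\|V\|_{L^2}\le C\sqrt\eps .
$$
Let $Dc$ be a point of $D(\W)$ nearest to $X$, and let $s=\max(1,3\|X\|)$. Then $c/s\in B$ by (\ref{eq:near}), and Lemma \ref{lem:add} gives $\|Dc-sD(c/s)\|^2\le8\eps s^3$. Hence
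$$
\|X-Dc\|^2\ge\|PX\|^2-2\langle PX,Dc\rangle\ge\|PX\|^2-2sV-2\sqrt{8\eps}\,s^{3/2}\|X\| .
$$
The last two terms have expectation $O(\sqrt\eps)$. Since $L(\W)\in\mathcal S_\kappa$, we also have $\E\|PX\|^2\ge\Err_\kappa(X)$. \eop

\begin{rem}
The proof of the lower bound works for any finite group. For the trivial group it shows that, on $\sigma$-subgaussian data in dimension $N$, no continuous decoder satisfying (\ref{eq:AP}) improves on principal component analysis with as many coefficients by more than $C\sqrt\eps\,\sigma^2N$.
\end{rem}

\begin{theo}\label{th:mem}
Let $X$ be a random image with $\|X\|\le1$, let $0<\eps\le\frac14$, and let $h>0$.
\begin{itemize}
\item[i)] We have $\Mem_\kappa(X,h)^{1/2}\le\Err^\eps_\kappa(X)^{1/2}+Cd\sqrt{\eps/h}$.
\item[ii)] There is an absolute constant $C_0$ with the following property. If $|\wh X(k)|\le K$ for all $k$, almost surely, and
\begin{equation}\label{eq:small}
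h+\log(4p^2)\le e^{-C_0/\sqrt\eps}\,\frac{p^2}{q^4K^2},
\end{equation}
then $\Err^\eps_\kappa(X)^{1/2}\le\Mem_\kappa(X,h)^{1/2}+11\sqrt\eps$.
\end{itemize}
\end{theo}

\pf For i), apply Corollary \ref{cor:code} to $c\mapsto D(3c)/3$. This gives $S\in\mathcal S_\kappa$ and a codebook with $|\CC|\le e^h$ such that $D(3B)$ lies within $Cd\sqrt{\eps/h}$ of $S+\CC$. By (\ref{eq:near}), the set $D(3B)$ contains the points of $D(\W)$ nearest to $X$.

For ii), fix $S$ and $\CC$ with $|\CC|\le e^h$. By Lemma \ref{lem:free} we may enlarge $S$ so that $S=L(\W)$ for an equivariant linear isometry $L$. Let $P$ be the orthogonal projection onto $S^\perp$, so that $\dist(X,S+\CC)=\dist(PX,P\CC)$. Put $\beta=4K^2/p^2$. By (\ref{eq:Q}), the image $PX$ lies in the closed convex invariant set
$$
\mathcal K=\{f\in S^\perp:\ \|f\|\le1,\ \|Q_\omega f\|^2\le\beta\ \text{ for all }\omega\}.
$$
Replacing each point of $P\CC$ by its nearest point in $\mathcal K$ does not increase its distance to $PX$. So we may assume $\CC\subset\mathcal K$.

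Apply Lemma \ref{lem:JL} to $\mathcal A=\G\CC$, with $m=4p^2e^h$, $Y=L^*X$ and the $\delta$ of Lemma \ref{lem:spiral}. Since $\nu\le q^2/3$, $\log m\ge1$ and $\delta\ge e^{-C/\sqrt\eps}$, condition (\ref{eq:small}) with $C_0$ large enough gives
$$
\frac{\delta^2}{2\nu^2\beta}\ge\delta^2e^{C_0/\sqrt\eps}\log m\ge2\log m+\log(4/\eps).
$$
Thus $\alpha\le\eps/2$. By bilinearity, the resulting $J$ satisfies (\ref{eq:RIP}) on the convex hull $A$ of $\pm\mathcal A$. Moreover $|Y|_*\le\delta$ outside an event of probability at most $\eps$.

Let $D$ be given by Lemma \ref{lem:spiral}, and let $a\in\CC$ be nearest to $PX$. Outside the exceptional event,
$$
\|X-D(Y+Ja)\|\le\|X-LY-a\|+10\sqrt\eps=\dist(X,S+\CC)+10\sqrt\eps .
$$
On that event, $\dist(X,D(\W))\le1$. Taking $L^2$ norms proves ii). \eop

The construction in the last proof is summarized in Table 1. Each evaluation of $D$ solves $2M$ convex quadratic problems whose size is that of the codebook, so the method is practical only when the codebook is small or structured.

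\begin{center}
\begin{tabular}{rl}
\hline
1 & enlarge $S$ to the range of an equivariant isometry $L$\\
2 & project the codebook $\CC$ onto $\mathcal K$, and let $A$ be the convex hull of $\pm\G\CC$\\
3 & draw random signs and form $J$ as in (\ref{eq:J})\\
4 & to encode $f$: find $a\in\CC$ nearest to $f-LL^*f$, and return $v=L^*f+Ja$\\
5 & to decode $v$: compute the $u_k$ and $a_k$ for $c=v/\|v\|$, and return $\|v\|Fc$ from (\ref{eq:F})\\
\hline
\end{tabular}

\smallskip
Table 1: An almost Parseval dictionary that imitates $S+\CC$.
\end{center}

We turn to stationary images. Let $(\tau^n)_{n\in\Z^2}$ be a measure preserving action on a standard probability space, and let $\Ent$ denote Shannon entropy. The entropy rate of a random variable $\chi$ with finitely many values is
$$
\lim_{d\to\infty}d^{-2}\,\Ent\big((\chi\circ\tau^n)_{n\in I_d}\big).
$$
The events whose indicators have entropy rate zero form a shift invariant $\sigma$-algebra $\Pi$, the \emph{Pinsker $\sigma$-algebra}, and $\chi$ has entropy rate zero if and only if it is $\Pi$-measurable \cite[Chapter 9]{KL}. The next lemma says that a small amount of information per pixel cannot predict anything orthogonal to $\Pi$.

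\begin{lem}\label{lem:pin}
Let $\phi\in L^2$ with $\E[\phi\mid\Pi]=0$, and let $\eta>0$. There is $\delta>0$ such that, for every odd $d$ and every random variable $Y$ with finitely many values and $\Ent(Y)\le\delta d^2$,
$$
\sum_{n\in I_d}\big\|\E[\phi\circ\tau^n\mid Y]\big\|_{L^2}^2\le\eta^2d^2 .
$$
\end{lem}

\pf Choose $\psi$ with finitely many values and $\|\phi-\psi\|_{L^2}\le\eta/4$, and write $\psi_n=\psi\circ\tau^n$. Adjoin to the probability space an independent family $U=(U_n)_{n\in\Z^2}$ of independent variables, uniform on $[0,1]$. For $t>0$ let
$$
g_t=\E\big[\psi\mid U,\ (\psi_n1_{U_n\le t})_{n\in\Z^2}\big].
$$
By reverse martingale convergence, $g_t$ tends in $L^2$ to a limit $g_0$ as $t\downarrow0$. We show that $g_0$ is $\Pi$-measurable.

The bounded variable $g_t$ depends on $U$ only through the set $\{n:U_n\le t\}$. Resampling $j$ of the $U_n$ changes this set with probability at most $2jt$. So $g_0$ is almost surely unchanged when finitely many $U_n$ are resampled. By Kolmogorov's zero-one law and Fubini's theorem, $g_0$ is a function on the original space.

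Let $\chi$ be the indicator of an event $\{g_0>s\}$. For all $t,\rho>0$, martingale convergence provides a finite set $I\subset\Z^2$ with $\Ent(\chi\mid U,(\psi_n1_{U_n\le t})_{n\in I})\le\rho$. By independence and stationarity,
$$
\Ent\big((\chi\circ\tau^n)_{n\in I_d}\big)=\Ent\big((\chi\circ\tau^n)_{n\in I_d}\mid U\big)\le t\,\Ent(\psi)\,|I_d+I|+\rho d^2 .
$$
So $\chi$ has entropy rate zero, and $g_0$ is $\Pi$-measurable. Therefore
$$
\|g_0\|_{L^2}^2=\E[\psi g_0]=\E[(\psi-\phi)g_0]\le\tfrac\eta4\|g_0\|_{L^2},
$$
and we can fix $t>0$ with $\|g_t\|_{L^2}\le\eta/2$.

Now freeze $U$, and let $\mathcal F_n$ be generated by the $\psi_k$ with $k\in I_d$ and $U_k<U_n$. The chain rule for the mutual information $\mathsf I$ gives
$$
\sum_{n\in I_d}1_{U_n\le t}\ \mathsf I(Y;\psi_n\mid\mathcal F_n)\le\Ent(Y).
$$
By orthogonality and Pinsker's inequality,
$$
\|\E[\psi_n\mid Y]\|_{L^2}^2\le\|\E[\psi_n\mid Y,\mathcal F_n]\|_{L^2}^2\le\|\E[\psi_n\mid\mathcal F_n]\|_{L^2}^2+2\|\psi\|_\infty^2\,\mathsf I(Y;\psi_n\mid\mathcal F_n).
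$$
Average this over $U$, conditionally on $U_n\le t$. On that event, $\mathcal F_n$ involves only sites $k\ne n$ with $U_k\le t$, and this set of sites is independent of $U_n$. So the first term on the right has average at most $\|g_t\|_{L^2}^2$. Summing over $n$,
$$
\sum_{n\in I_d}\|\E[\psi_n\mid Y]\|_{L^2}^2\le\frac{\eta^2d^2}4+\frac{2\|\psi\|_\infty^2}t\,\Ent(Y).
$$
This is at most $\eta^2d^2/2$ when $\delta$ is small. The triangle inequality gives the claim for $\phi$. \eop

A \emph{stationary image} is a real field $X(n)=X(0)\circ\tau^n$, $n\in\Z^2$, with $X(0)\in L^2$. Its deterministic and random parts are
$$
\Xd(n)=\E[X(n)\mid\Pi],\qquad\Xr=X-\Xd .
$$
A subscript $d$ denotes the restriction of a field to $I_d$, regarded as an element of $\HH$. We say that $X$ has \emph{uniformly integrable periodogram} if the variables $d^{-2}|\wh{X_d}(k)|^2$, over all odd $d$ and all $k$, are uniformly integrable. This holds, for instance, if $\E|\wh{X_d}(k)|^4=O(d^4)$ uniformly in $k$.

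\begin{theo}\label{th:main}
Let $X$ be a stationary image.
\begin{itemize}
\item[i)] For every $\eta>0$ there is $\eps_0>0$ such that, for all $\eps\le\eps_0$ and all $p,q,\kappa$,
$$
\Err^\eps_\kappa(X_d)\ge\Err_\kappa(\Xr_d)-\eta d^2 .
$$
\item[ii)] If $X$ has uniformly integrable periodogram, then for all fixed $\eps,q,\kappa$,
$$
\Err^\eps_\kappa(X_d)\le\Err_\kappa(\Xr_d)+o(d^2)\qquad\text{as }p\to\infty .
$$
\end{itemize}
Consequently, under the hypothesis of ii),
$$
\lim_{\eps\to0}\ \limsup_{p\to\infty}\ \frac1{d^2}\big|\Err^\eps_\kappa(X_d)-\Err_\kappa(\Xr_d)\big|=0 .
$$
\end{theo}

\pf Normalize so that $\|X(0)\|_{L^2}\le1$, and fix $0<\eta<1$. All the errors in the statement are at most $d^2$, so we may pass freely between estimates for them and for their square roots.

For i), take $\delta$ from Lemma \ref{lem:pin} with $\phi=\Xr(0)$. Let $S\in\mathcal S_\kappa$ and $|\CC|\le e^{\delta d^2}$. Let $P$ be the orthogonal projection onto $S^\perp$, let $Y$ be a point of $P\CC$ nearest to $PX_d$, and put $b=\|P\Xd_d-Y\|_{L^2}$. We have $\E\langle P\Xr_d,P\Xd_d\rangle=0$, and the lemma gives
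$$
|\E\langle P\Xr_d,Y\rangle|\le\|\E[\Xr_d\mid Y]\|_{L^2}\|Y\|_{L^2}\le\eta d\,(b+d).
$$
Hence $\E\|PX_d-Y\|^2\ge\E\|P\Xr_d\|^2+b^2-2\eta d(b+d)$. Minimizing over $b$, we conclude that
\begin{equation}\label{eq:Mlow}
\Mem_\kappa(X_d,\delta d^2)\ge\Err_\kappa(\Xr_d)-3\eta d^2 .
\end{equation}
The variables $d^{-2}\|X_d\|^2$ are averages of identically distributed integrable variables, so they are uniformly integrable. Choose $K$ such that $X'_d=X_d1_{\|X_d\|\le Kd}$ satisfies $\|X_d-X'_d\|_{L^2}\le\eta d$ for all $d$. Theorem \ref{th:mem} i), applied to $X'_d/(Kd)$, yields
$$
\Mem_\kappa(X_d,\delta d^2)^{1/2}\le\Err^\eps_\kappa(X_d)^{1/2}+2\eta d+CKd\sqrt{\eps/\delta}.
$$
The last term is at most $\eta d$ for small $\eps$. Since $\eta$ is arbitrary, this and (\ref{eq:Mlow}) prove i).

For ii), we first show that for every $\delta>0$
\begin{equation}\label{eq:Mup}
\Mem_\kappa(X_d,\delta d^2)^{1/2}\le\Err_\kappa(\Xr_d)^{1/2}+\eta d+o(d).
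\end{equation}
Choose a $\Pi$-measurable $\chi$ with finitely many values and $\|\Xd(0)-\chi\|_{L^2}\le\eta$. The image $\chi_d=(\chi\circ\tau^n)_{n\in I_d}$ has entropy $o(d^2)$. Let $\CC$ be the set of values that it takes with probability at least $e^{-\delta d^2}$. Then $|\CC|\le e^{\delta d^2}$, and Markov's inequality gives
$$
\mathbb P(\chi_d\notin\CC)\le\Ent(\chi_d)/(\delta d^2)\longrightarrow0 .
$$
As $\chi$ is bounded, $\|\dist(\Xd_d,\CC)\|_{L^2}\le\eta d+o(d)$. Now (\ref{eq:Mup}) follows from
$$
\dist(X_d,S+\CC)\le\dist(\Xr_d,S)+\dist(\Xd_d,\CC).
$$

This time, let $X'_d$ be obtained from $X_d$ by deleting the Fourier coefficients of modulus greater than $Kd$. By hypothesis we can choose $K$ so that $\|X_d-X'_d\|_{L^2}\le\eta d$ for all $d$. The real image $X'_d/(Kd)$ has Fourier coefficients bounded by $1$, and hence norm at most $1$. Choose $\eps'\le\eps$ with $11K\sqrt{\eps'}\le\eta$, and put $\delta=e^{-C_0/\sqrt{\eps'}}/(2q^6)$. For large $p$, Theorem \ref{th:mem} ii) applies to this image with $\eps'$ and $h=\delta d^2$. It gives
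$$
\Err^{\eps}_\kappa(X_d)^{1/2}\le\Err^{\eps'}_\kappa(X_d)^{1/2}\le\Mem_\kappa(X_d,\delta d^2)^{1/2}+3\eta d .
$$
Together with (\ref{eq:Mup}), this proves ii). \eop

\begin{rem}
Part ii) remains true if the dictionaries are also required to be $(1+\eps)$-Lipschitz. Indeed, let $F$ satisfy (\ref{eq:FAP}) with a small $\eps'$, and let $(z_c)$ be an orthonormal family indexed by the unit sphere of $\W$. The map $(c,\sqrt{2\eps'}z_c)\mapsto Fc$ is 1-Lipschitz. Extend it by Kirszbraun's theorem, restrict the extension to the points $(c,0)$, and average over $\G$. This gives an equivariant 1-Lipschitz map within $\sqrt{2\eps'}$ of $F$ on the sphere. Normalize its values and extend it homogeneously. The result is $(1+C\sqrt{\eps'})$-Lipschitz and $C\sqrt{\eps'}$-Parseval, and it differs from $D$ at $v$ by at most $C\sqrt{\eps'}\|v\|$. In the proof above, $\eps'$ can be taken as small as we wish.

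We do not know whether the lower bound in (\ref{eq:bilip}) can be imposed as well. The lower estimates in Theorems \ref{th:sub}, \ref{th:mem} and \ref{th:main} do apply to that smaller class.
\end{rem}

\section{Examples}\label{sec:ex}

\noindent\textbf{The order $\sqrt\eps$ is attained.} Take $q=3$ and $\kappa=1$, so that $\HH=\ell_2(\G)\oplus\ell_2(\G)\oplus\ell_2(\Lambda)$. Let $\xi$ be a standard Gaussian vector in $\ell_2(\G)$, let $\mu=\sqrt{2/\pi}$ and $v=1-\mu^2$. With operations taken coordinatewise, put
$$
X=(\xi,\ |\xi|-\mu,\ 0),\qquad Dc=(c,\ \sqrt\eps\,|c|,\ 0).
$$
The image $X$ is a centered $\sqrt2$-Lipschitz function of $\xi$, so it is $\sqrt2$-subgaussian. Its covariance has diagonal blocks $I$, $vI$ and $0$, so $\Err_1(X)=v|\G|$. The map $D$ satisfies both (\ref{eq:AP}) and (\ref{eq:bilip}), and
$$
\E\|X-D\xi\|^2=(v-2v\sqrt\eps+\eps)\,|\G| .
$$
As $|\G|=4d^2/9$, the gain is at least $\sqrt\eps\,d^2/7$ for all $\eps\le1/8$ and all $p$. So Theorem \ref{th:sub} is sharp, even for bi-Lipschitz dictionaries.

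\medskip
\noindent\textbf{Images generated by noise.} The Pinsker $\sigma$-algebra of a field of independent identically distributed variables is trivial \cite{KL}. So $\Xr=X$ for every centered stationary image that is a function of such a field. This covers filtered noise, and the shot noise and dead leaves models driven by a Poisson process, when centered and of finite variance. For each of them, Theorem \ref{th:main} i) shows that the gain per pixel over the linear solution tends to zero with $\eps$, uniformly in $p$, $q$ and $\kappa$.

\medskip
\noindent\textbf{The covariance does not determine the answer.} Let $X'$ be a field of independent signs. Let $X(n_1,n_2)=\xi(n_1)\zeta(n_2)$ be a random plaid, where all the $\xi(j)$ and $\zeta(j)$ are independent signs. Both fields have covariance the identity, so
$$
\Err_\kappa(X_d)=\Err_\kappa(X'_d)=(1-4\kappa/q^2)\,d^2 .
$$
By Theorem \ref{th:sub}, $\Err^\eps_\kappa(X'_d)\ge(1-4\kappa/q^2-C\sqrt\eps)\,d^2$. The image $X_d$, in contrast, takes at most $4^d$ values, so $\Xr=0$. Moreover $\E|\wh{X_d}(k)|^4\le9d^4$. By Theorem \ref{th:main},
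$$
\Err^\eps_1(X_d)=o(d^2)\qquad\text{as }p\to\infty,\text{ for every }\eps\text{ and every }q .
$$

\medskip
\noindent\textbf{The spectral hypothesis cannot be dropped.} Let $X$ be $q$-periodic in both directions, with independent standard Gaussian values on one period. Again $\Xr=0$, but now $X_d$ is fixed by $\Lambda$. Let $Dc$ be a point of $D(\W)$ nearest to $X_d$, and denote averages over $\Lambda$ by a bar. By Lemma \ref{lem:add} and (\ref{eq:near}),
$$
\|X_d-Dc\|\ge\|X_d-\overline{Dc}\|\ge\|X_d-D\bar c\|-3\sqrt{8\eps}\,\|X_d\| .
$$
The restriction of $D$ to the vectors fixed by $\Lambda$ is an $\eps$-Parseval dictionary for $q\times q$ images. In that space, $X_d$ is Gaussian with covariance $p^2I$. Theorem \ref{th:sub} then gives
$$
\Err^\eps_\kappa(X_d)\ge(1-4\kappa/q^2-C\sqrt\eps)\,d^2 .
$$
Stabilizers, which already required special care in \cite{BCHM}, are thus a real obstruction in the nonlinear problem.

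\begin{thebibliography}{99}\small

\bibitem{BCHM} D. Barbieri, C. Cabrelli, E. Hern\'andez and U. Molter, ``Optimal translational-rotational invariant dictionaries for images,'' arXiv:1909.01887 (2019).

\bibitem{ACHM} A. Aldroubi, C. Cabrelli, D. Hardin and U. Molter, ``Optimal shift invariant spaces and their Parseval frame generators,'' \emph{Appl. Comput. Harmon. Anal.} 23, 273--283 (2007).

\bibitem{BCHM2} D. Barbieri, C. Cabrelli, E. Hern\'andez and U. Molter, ``Approximation by group invariant subspaces,'' \emph{J. Math. Pures Appl.} 142, 76--100 (2020).

\bibitem{BCHM3} D. Barbieri, C. Cabrelli, E. Hern\'andez and U. Molter, ``Learning optimal smooth invariant subspaces for data approximation,'' arXiv:2311.12544 (2023).

\bibitem{BH} P. Baldi and K. Hornik, ``Neural networks and principal component analysis: learning from examples without local minima,'' \emph{Neural Networks} 2, 53--58 (1989).

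\bibitem{CDPW} A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk, ``Optimal stable nonlinear approximation,'' \emph{Found. Comput. Math.} 22, 607--648 (2022).

\bibitem{John} F. John, ``Rotation and strain,'' \emph{Comm. Pure Appl. Math.} 14, 391--413 (1961).

\bibitem{Vai} J. V\"ais\"al\"a, ``A survey of nearisometries,'' arXiv:math/0201098 (2002).

\bibitem{Mat} E. Matou\v{s}kov\'a, ``Almost isometries of balls,'' \emph{J. Funct. Anal.} 190, 507--525 (2002).

\bibitem{Kal} N. J. Kalton, ``A remark on quasi-isometries,'' \emph{Proc. Amer. Math. Soc.} 131, 1225--1231 (2003).

\bibitem{KP} N. J. Kalton and N. T. Peck, ``Twisted sums of sequence spaces and the three space problem,'' \emph{Trans. Amer. Math. Soc.} 255, 1--30 (1979).

\bibitem{Pis} G. Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}, Cambridge University Press (1989).

\bibitem{TNV} E. Tadmor, S. Nezzar and L. Vese, ``A multiscale image representation using hierarchical $(BV,L^2)$ decompositions,'' \emph{Multiscale Model. Simul.} 2, 554--579 (2004).

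\bibitem{JL} W. B. Johnson and J. Lindenstrauss, ``Extensions of Lipschitz mappings into a Hilbert space,'' \emph{Contemp. Math.} 26, 189--206 (1984).

\bibitem{RW} D. J. Rudolph and B. Weiss, ``Entropy and mixing for amenable group actions,'' \emph{Ann. of Math.} 151, 1119--1150 (2000).

\bibitem{Mon} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.} 19, 385--403 (2008).

\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press (2018).

\bibitem{Hof} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards} 49, 263--265 (1952).

\bibitem{KL} D. Kerr and H. Li, \emph{Ergodic Theory: Independence and Dichotomies}, Springer (2016).

\end{thebibliography}

\end{document}
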